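# Minimax regulation via data informativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest steady-state cost that can be guaranteed for an unknown linear system on the basis of noisy measurements. The data confine the system to the solution set of a quadratic matrix inequality, an unknown constant disturbance ranges over a compact convex set, and the cost is any convex function. No controller can guarantee less than the optimal cost of the least favorable consistent system. We show that, whenever the data are informative for quadratic stabilization, one time-invariant controller attains this bound to any prescribed accuracy. It neither probes nor identifies the system, and it makes all closed loops contracting in a common norm. The proof rests on a theorem of Kirszbraun type: a compact convex set that meets the graph of every linear contraction contains a nonexpansive set that still meets all of them. For setpoint regulation, the value is given by a linear matrix inequality and the controller is explicit. Examples show that the controller must in general be nonlinear, and that the result fails for nonconvex costs and for interval uncertainty.

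## 1 Introduction

A controller designed from noisy data has to work for every system that could have produced those data. When its task is to reach an operating point of low cost, there are two possible sources of loss. Some consistent systems may have no good equilibrium, and no design can change that. In addition, different systems have their good equilibria in different places, and the controller does not know which system it is connected to. We show that for convex costs and the standard noise models, the second effect adds nothing to the worst-case cost:

$$
\inf_{\text{contracting controllers}}\ \sup_{\text{systems}}\ \text{cost at the closed-loop equilibrium}
\;=\;\sup_{\text{systems}}\ \inf_{\text{equilibria}}\ \text{cost}. \tag{1}
$$

*Literature review:* Our starting point is the suboptimal regulation problem that Eising and Cortés [1] pose in the data informativity framework [2, 3]. They apply a constant input, enclose the resulting equilibria in a ball, and bound the cost on that ball through a Lipschitz constant. For unstable systems they add a static feedback gain, and leave open how to optimize the bound over this gain. Their results are upper bounds and do not say how much better another controller could do.

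If the target is an affine subspace, integral action reaches it in spite of model errors [4]. Feedback optimization, surveyed in [5], extends this idea to general costs. The designs of [6] are exactly optimal for a family of systems when certain steady-state subspaces do not depend on the uncertain parameters, which is not the case for sets obtained from noisy data. Closest to our setting is [7], which runs a gradient controller with an approximate sensitivity. It gives sufficient conditions for robust convergence and an error bound proportional to the sensitivity error. Other designs regularize the gradient controller against model errors [8] or construct it from data [9]. To our knowledge, the best achievable worst-case cost has not been identified in this literature. Probing methods such as extremum seeking [10] can do better than our controller on a favorable system, but Lemma 2.1 below shows that they cannot improve the worst case.

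We use several known ideas. The slow controller state comes from low-gain integral control, see e.g. [11]. The nonlinearity is obtained from Kirszbraun's theorem [12]. Lemma 3.3 is an elementary, nonsmooth substitute for the maximal spacelike graphs of Bartnik and Simon [13] and Li [14], which lie in the convex hull of their boundary. In those works the boundary is given, whereas our main difficulty is to construct it. For this we combine degree theory with the nonnegativity of negative powers of symmetric M-matrices, cf. [15]. The special case in Section 5 is in the tradition of Parrott's theorem and the elimination lemma [16, 17].

*Statement of contributions:* We consider a system known through noisy input-state data, subject to a constant disturbance.

(i) We prove that one controller regulates all consistent systems into a given open convex set if and only if each of them has an equilibrium in that set (Theorem 4.3). This yields (1) for every convex cost. The controller can be built on any quadratically stabilizing gain, so the choice of gain does not affect the value. Its guarantees extend to nonlinear systems whose increments are consistent with the data.

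(ii) We prove the underlying geometric result (Theorem 3.4). It finds a nonexpansive set inside a convex set, with no loss in the Lipschitz constant in any dimension.

(iii) For setpoint regulation, we give the value as a linear matrix inequality (LMI) and the controller in closed form. The joint minimization left open in [1] becomes a convex program once the gain is allowed to be dynamic.

(iv) We show by examples that affine controllers do not suffice, and that (1) requires both the convexity of the cost and the quadratic form of the uncertainty.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|v\|_H^2=v^\top Hv$, and $[t]_-=\max\{-t,0\}$. The vector of ones is $\mathbf 1$. For a partitioned symmetric matrix $M$, we let $M|M_{22}=M_{11}-M_{12}M_{22}^{-1}M_{21}$, and $\mathcal Z(M)$ is the set of $Z$ with $[I\ \ Z^\top]M[I\ \ Z^\top]^\top\ge0$. We use the following standard results.

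- *Kirszbraun's theorem* [12]: a 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension to the whole space.
- *The strict S-lemma*, cf. [18]: if $F,G$ are symmetric and $z^\top Fz>0$ for all $z\ne0$ with $z^\top Gz\ge0$, then $F-\tau G>0$ for some $\tau\ge0$.
- *Brouwer degree* [19]: the degree is invariant under homotopies without zeros on the boundary, and a map of nonzero degree has a zero.

## 2 Problem formulation

Consider the system

$$
x_{k+1}=\hat Ax_k+\hat Bu_k+\hat d,
$$

with measured state $x_k\in\mathbb R^n$ and input $u_k$ in a nonempty closed convex set $\mathcal U\subseteq\mathbb R^r$. The constant $\hat d$ is unknown and lies in a known nonempty compact convex set $\mathcal D$. The matrices are unknown as well. An earlier experiment provides data $(X_+,X,U)$ with $X_+=\hat AX+\hat BU+W$, where $W$ collects all disturbances during that experiment.

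**Assumption 1 (Noise model and richness).** The noise satisfies $W^\top\in\mathcal Z(\Pi)$, where $\Pi_{22}<0$ and $\Pi|\Pi_{22}\ge0$. The matrix $[X^\top\ U^\top]^\top$ has full row rank.

Define

$$
M:=\begin{bmatrix}I&X_+\\0&-X\\0&-U\end{bmatrix}\Pi\begin{bmatrix}I&X_+\\0&-X\\0&-U\end{bmatrix}^\top,
$$

and let $R:=-M_{22}>0$, $Q:=M|M_{22}\ge0$ and $[A_0\ B_0]:=-M_{12}M_{22}^{-1}$. Completing the square shows that the systems consistent with the data form the compact convex set $\Sigma:=\Sigma(Q)$, where

$$
\Sigma(\bar Q):=\big\{(A,B)\ \big|\ [A-A_0\ \ B-B_0]\,R\,[A-A_0\ \ B-B_0]^\top\le\bar Q\big\}.
$$

**Assumption 2 (Informativity for quadratic stabilization).** There exist $K$ and $P>0$ such that $\mathcal U+\operatorname{im}K=\mathcal U$ and

$$
(A+BK)^\top P(A+BK)<P \tag{2}
$$

for all $(A,B)\in\Sigma$.

Condition (2) can be tested by an LMI [3, Thm. 5.1]. The condition on $\mathcal U$ says that $K$ acts only on unconstrained inputs. It holds if $\mathcal U=\mathbb R^r$, and for every $\mathcal U$ if $K=0$. Both assumptions are in force throughout.

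The cost is a convex function $g:\mathbb R^n\times\mathbb R^r\to\mathbb R$. If the cost is itself known only from measurements, as in [1], we take for $g$ the worst-case bound $g(x;\Theta)=\sup_{\theta\in\Theta}\|\phi^\theta(x)\|$ over the consistent parameters. Tests for its convexity are given in [1], and it is always convex for affine basis functions. Let

$$
\mathcal E(A,B,d):=\{(x,u)\in\mathbb R^n\times\mathcal U\mid x=Ax+Bu+d\},
$$

$$
\delta^\star:=\sup_{(A,B)\in\Sigma,\ d\in\mathcal D}\ \ \inf_{(x,u)\in\mathcal E(A,B,d)}g(x,u).
$$

This is the guarantee available to a designer who is told the system before choosing the input. The next result shows that it limits every controller that keeps trajectories bounded, including adaptive and time-varying ones.

**Lemma 2.1 (Lower bound).** *Every bounded trajectory of $x_{k+1}=Ax_k+Bu_k+d$ with $u_k\in\mathcal U$ satisfies $\limsup_k g(x_k,u_k)\ge\inf_{\mathcal E(A,B,d)}g$.*

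**Proof.** The averages $(\bar x,\bar u)$ of the first $T$ points satisfy $\bar x-A\bar x-B\bar u-d=(x_0-x_T)/T$. Hence they have a limit point in $\mathcal E(A,B,d)$. Now apply Jensen's inequality and the continuity of $g$. ∎

We aim to attain this bound within a much smaller class. A *controller* is a system

$$
u_k=\mathcal K_u(x_k,s_k),\qquad s_{k+1}=\mathcal K_s(x_k,s_k),
$$

with a finite-dimensional state and Lipschitz maps, together with an initial state for which $u_k\in\mathcal U$ at all times. A pair $(x,u)$ is a *steady state* of the controller if $u=\mathcal K_u(x,s)$ and $s=\mathcal K_s(x,s)$ for some $s$.

We also allow nonlinear systems $x_{k+1}=f(x_k,u_k)+d$. Let $\mathcal F$ be the set of maps $f$ with $f(0,0)=0$ such that, for any $p,p'\in\mathbb R^{n+r}$, there is $(A,B)\in\Sigma$ with $f(p)-f(p')=[A\ B](p-p')$. It contains every linear system in $\Sigma$. We call a controller *uniformly contracting* if there are $\lambda<1$ and one weighted Euclidean norm in which the closed-loop map is $\lambda$-Lipschitz for all $f\in\mathcal F$ and all $d$. Each closed loop then has a unique, globally exponentially stable equilibrium.

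**Problem 1 (Minimax regulation).** Find the infimum of all $\delta$ for which some uniformly contracting controller achieves $g\le\delta$ at the closed-loop equilibrium, for all $f\in\mathcal F$ and $d\in\mathcal D$.

One cannot simply pick a good equilibrium for each system, because contraction couples these choices.

**Lemma 2.2 (Compatibility of steady states).** *Suppose the closed loop with $(A,B)$ is a contraction in some norm. Then no two distinct steady states $(x,u)$, $(x',u')$ of the controller satisfy $x-x'=A(x-x')+B(u-u')$.*

**Proof.** Otherwise both give fixed points of the closed loop with $d=x-Ax-Bu$. This is impossible, since changing $d$ only translates the closed-loop map. ∎

For the set $\Sigma$, this requirement amounts to a Lipschitz condition on the set of steady states, in suitable coordinates. We therefore need a Lipschitz graph that stays in a sublevel set of $g$ and meets the equilibrium set of every system. Section 3 constructs such a graph, and Section 4 turns it into a controller.

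## 3 Nonexpansive subsets of convex sets

This section is independent of the control problem. We consider points $p=(\xi,w)\in\mathbb R^m\times\mathbb R^n$ and the indefinite quadratic form

$$
q(p):=\|w\|^2-\|\xi\|^2 .
$$

A set $\mathcal G$ is *nonexpansive* if $q(p-p')\ge0$ for all $p,p'\in\mathcal G$, that is, if it is the graph of a 1-Lipschitz map $w\mapsto\xi$. We write $w(\mathcal G)$ for its projection onto the second factor.

Fix a nonempty compact convex set $\mathcal D\subset\mathbb R^n$. Let $\rho(w)$ be the distance from $w$ to $\mathcal D$, and let $\pi(w)$ be the nearest point. For $\|\Delta\|\le1$ and $d\in\mathcal D$, define

$$
\mathcal L(\Delta,d):=\{(\xi,\Delta\xi+d)\mid\xi\in\mathbb R^m\}.
$$

The union of these affine subspaces is the set where $\chi(p):=\rho(w)^2-\|\xi\|^2$ is nonpositive. Note that

$$
\chi=q-\psi,\qquad \psi(p):=\max_{d\in\mathcal D}\big(2w^\top d-\|d\|^2\big),
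$$

and that $\psi$ is convex.

Given a convex set that meets every $\mathcal L(\Delta,d)$, we first construct a nonexpansive set that surrounds $\mathcal D$ within the region $\chi>0$. We then fill it in.

### 3.1 Constructing the boundary

The constraints $q(p_i-p_j)\ge0$ and $\chi(p_i)\ge\mu$ are not convex. The following result shows that each weighted sum of them can nevertheless be satisfied by taking suitable convex combinations.

**Lemma 3.1 (Averaging inequality).** *Let $a_{ij}\ge0$ for $1\le i<j\le N$, and let $c_1,\dots,c_N>0$. There is an invertible row-stochastic matrix $S(a,c)$, continuous in $(a,c)$ and with $S(0,c)=I$, that has the following property. If $\chi(\tilde p_j)\ge\mu$ for all $j$ and $p_i=\sum_jS_{ij}\tilde p_j$, then*

$$
\sum_{i<j}a_{ij}\,q(p_i-p_j)+\sum_ic_i\big(\chi(p_i)-\mu\big)\ge0. \tag{3}
$$

**Proof.** Let $L$ be the symmetric matrix with $z^\top Lz=\sum_{i<j}a_{ij}(z_i-z_j)^2+\sum_ic_iz_i^2$. Then $L>0$ and $L\mathbf 1=c$. Write $L=\lambda_{\max}(L)(I-Z)$. The matrix $Z$ has nonnegative entries and spectrum in $[0,1)$. The binomial series of $(I-Z)^{-1/2}$ has positive coefficients, so $L^{-1/2}$ has nonnegative entries and a positive diagonal. Hence $\ell:=L^{1/2}\mathbf 1=L^{-1/2}c$ has positive entries.

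Define $S:=L^{-1/2}\operatorname{diag}(\ell)$. It is invertible, entrywise nonnegative, continuous in $(a,c)$, and equal to $I$ if $a=0$. Moreover,

$$
S\mathbf 1=\mathbf 1,\qquad S^\top LS=\operatorname{diag}(\ell_1^2,\dots,\ell_N^2),\qquad (S^\top c)_j=\ell_j^2 .
$$

Applying the second identity to each coordinate of the points gives

$$
\sum_{i<j}a_{ij}\,q(p_i-p_j)+\sum_ic_i\,q(p_i)=\sum_j\ell_j^2\,q(\tilde p_j).
$$

Convexity of $\psi$ and the other two identities give

$$
\sum_ic_i\,\psi(p_i)\le\sum_j\ell_j^2\,\psi(\tilde p_j),\qquad \sum_ic_i=\sum_j\ell_j^2 .
$$

The left-hand side of (3) is therefore at least $\sum_j\ell_j^2(\chi(\tilde p_j)-\mu)\ge0$. ∎

To pass from weighted sums to the individual constraints, we let the weights penalize the violated constraints and solve the resulting fixed-point problem.

**Lemma 3.2 (Nonexpansive enclosure).** *Let $\mathcal X$ be a compact convex set that meets every $\mathcal L(\Delta,d)$. For $\eta>0$, let $\mathcal X_\eta$ be its closed $\eta$-neighborhood. Then $\mathcal X_\eta$ contains a compact nonexpansive set $\mathcal G_0$ such that $\chi>0$ on $\mathcal G_0$ and the connected component of $\mathbb R^n\setminus w(\mathcal G_0)$ containing $\mathcal D$ is bounded.*

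**Proof.** *Step 1: a continuous enclosure.* Let $\mathcal Y:=\{y\mid\rho(y)=1\}$ and $\nu(y):=y-\pi(y)$. We claim that, for each $y\in\mathcal Y$, the set $\mathcal X$ contains a point $(\xi,\pi(y)+t\nu(y))$ with $\|\xi\|\le t$.

Suppose not, and write $d=\pi(y)$ and $\nu=\nu(y)$. Separate the compact set $\mathcal X-(0,d)$ from the closed convex cone $\{(\xi,t\nu)\mid\|\xi\|\le t\}$. This yields $\beta_1,\beta_2$ with $\beta_2^\top\nu\ge\|\beta_1\|$ and

$$
\beta_1^\top\xi+\beta_2^\top(w-d)<0\quad\text{on }\mathcal X .
$$

Take $\Delta=-\nu\beta_1^\top/(\beta_2^\top\nu)$, or $\Delta=0$ if $\beta_2^\top\nu=0$. Then $\|\Delta\|\le1$ and the displayed function vanishes on $\mathcal L(\Delta,d)$. This contradicts the hypothesis and proves the claim.

Increasing $t$ by $\eta/2$, we see that the convex set

$$
\big\{(\xi,t)\ \big|\ \|\xi\|<t,\ \ (\xi,\pi(y)+t\nu(y))\in\operatorname{int}\mathcal X_\eta\big\}
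$$

is nonempty. Each of its elements remains in it under small changes of $y$. A partition of unity on the compact set $\mathcal Y$ therefore gives a continuous selection $(\xi_0(y),t_0(y))$. The set

$$
\mathcal S:=\{(\xi_0(y),\pi(y)+t_0(y)\nu(y))\mid y\in\mathcal Y\}\subset\mathcal X_\eta
$$

is compact, and $\mu:=\min_{\mathcal S}\chi>0$.

We next describe $\mathcal S$ by equations. Each $w\notin\mathcal D$ equals $\pi(y)+\rho(w)\nu(y)$ for a unique $y\in\mathcal Y$, which depends continuously on $w$. With this $y$, let

$$
\Phi_1(w):=\frac{\rho(w)}{t_0(y)}-1,\qquad \Phi_2(w):=\min\Big\{1,\frac{\rho(w)}{t_0(y)}\Big\}\,\xi_0(y).
$$

On $\mathcal D$, let $\Phi_1=-1$ and $\Phi_2=0$. The map $\Phi(\xi,w):=(\Phi_1(w),\,\xi-\Phi_2(w))$ is continuous and its zero set is $\mathcal S$. Choose $R_0$ such that $\|\xi\|<R_0$ and $\rho(w)<R_0$ on $\mathcal X_\eta$. Then $\|\Phi_2\|<R_0$ everywhere, and $\Phi_1(w)>0$ if $\rho(w)\ge R_0$.

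*Step 2: finitely many points.* Call a continuous map $\gamma:[0,1]\to\mathbb R^n$ an *escape path* if $\gamma(0)\in\mathcal D$ and $\rho(\gamma(1))\ge R_0$. We show that, for any escape paths $\gamma_1,\dots,\gamma_N$, there are points $p_i=(\xi_i,\gamma_i(t_i))\in\mathcal X_\eta$ with

$$
\chi(p_i)\ge\mu,\qquad q(p_i-p_j)\ge0\qquad\text{for all }i,j. \tag{4}
$$

Let $\bar\chi:=\max_{\mathcal X_\eta}\chi$ and fix $\kappa>N\bar\chi/\mu^2$. The unknowns $(t_i,\xi_i)_{i=1}^N$ range over the closure of

$$
\mathcal O:=\big((0,1)\times\{\xi\mid\|\xi\|<R_0\}\big)^N\subset\mathbb R^{N(1+m)}.
$$

For $\tau\in[0,1]$, set $p_i=(\xi_i,\gamma_i(t_i))$ and

$$
a_{ij}=\tau\kappa\,[q(p_i-p_j)]_-,\qquad c_i=1+\kappa\,[\chi(p_i)-\mu]_-,\qquad \tilde p_j=\sum_i\big(S(a,c)^{-1}\big)_{ji}\,p_i .
$$

Then $G_\tau:=(\Phi(\tilde p_1),\dots,\Phi(\tilde p_N))$ is a homotopy of maps from $\overline{\mathcal O}$ to $\mathbb R^{N(1+m)}$.

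At a zero of $G_\tau$, all $\tilde p_j$ lie in $\mathcal S$. The $p_i$ are convex combinations of them and hence lie in $\mathcal X_\eta$. Substituting the weights in (3) gives

$$
\tau\sum_{i<j}[q(p_i-p_j)]_-^2+\sum_i[\chi(p_i)-\mu]_-^2\ \le\ \frac{N\bar\chi}{\kappa}\ <\ \mu^2 . \tag{5}
$$

Thus $\chi(p_i)>0$, which excludes $t_i=0$. The inclusion $p_i\in\mathcal X_\eta$ excludes $t_i=1$ and $\|\xi_i\|=R_0$. So no $G_\tau$ vanishes on $\partial\mathcal O$.

For $\tau=0$ we have $S=I$, and the $i$th component of $G_0$ is $(\Phi_1(\gamma_i(t_i)),\,\xi_i-\Phi_2(\gamma_i(t_i)))$. Consider the straight-line homotopy from $G_0$ to the map with components $(t_i-\frac12,\xi_i)$. Along it, the first entry is negative at $t_i=0$ and positive at $t_i=1$, and the second entry is nonzero if $\|\xi_i\|=R_0$. Hence $G_0$ and $G_1$ have degree one, and $G_1$ has a zero. Letting $\kappa\to\infty$ in (5) and passing to a convergent subsequence of these zeros yields (4).

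*Step 3: all paths.* For each escape path $\gamma$, consider the compact set of points $(\xi,w)\in\mathcal X_\eta$ with $w\in\gamma([0,1])$ and $\chi(\xi,w)\ge\mu$. In the product of these sets, the closed conditions $q(p_\gamma-p_{\gamma'})\ge0$ have the finite intersection property by Step 2. By Tychonoff's theorem, some family $(p_\gamma)$ satisfies all of them.

Let $\mathcal G_0$ be the closure of this family. It is compact and nonexpansive, and $\chi\ge\mu$ on it. In particular, $w(\mathcal G_0)$ is disjoint from $\mathcal D$. The component of its complement that contains $\mathcal D$ is open and path connected. It contains no escape path, so it is bounded. ∎

### 3.2 Filling the boundary

A Kirszbraun extension of $\mathcal G_0$ may leave $\mathcal X_\eta$. The next result provides one that does not.

**Lemma 3.3 (Extension within the convex hull).** *Let $\mathcal G_0$ be a nonempty compact nonexpansive set, and let $\Omega\subset\mathbb R^n$ be bounded and open with $\partial\Omega\subseteq w(\mathcal G_0)$. Then there is a compact nonexpansive set $\mathcal G$ with $\mathcal G_0\subseteq\mathcal G\subseteq\operatorname{conv}\mathcal G_0$ and $\Omega\subseteq w(\mathcal G)$.*

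**Proof.** By Zorn's lemma, there is a maximal nonexpansive set $\mathcal G$ between $\mathcal G_0$ and $\operatorname{conv}\mathcal G_0$. By maximality it is closed, hence compact. Suppose that $\Omega':=\Omega\setminus w(\mathcal G)$ is nonempty. This set is bounded and open, and $\partial\Omega'\subseteq w(\mathcal G)$. Consider the continuous function

$$
m(p):=\min_{p'\in\mathcal G}q(p-p')
$$

on the set of $p=(\xi,w)$ with $w\in\overline{\Omega'}$. It tends to $-\infty$ as $\|\xi\|\to\infty$, uniformly in $w$. It is nonpositive when $w\in\partial\Omega'$. By Kirszbraun's theorem, for each $w\in\Omega'$ it is nonnegative at some $\xi$. Its maximum is therefore nonnegative and is attained at a point $p=(\xi,w)$ with $w\in\Omega'$.

Suppose $p\notin\operatorname{conv}\mathcal G$. The bilinear form $\langle\cdot,\cdot\rangle_q$ associated with $q$ is nondegenerate, so separation gives a vector $e$ with $\langle e,p-p'\rangle_q\ge1$ for all $p'\in\mathcal G$. Then $m(p+te)\ge m(p)+2t+t^2q(e)$ for $t>0$, which contradicts maximality for small $t$.

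Hence $p\in\operatorname{conv}\mathcal G=\operatorname{conv}\mathcal G_0$. Since $m(p)\ge0$ and $w\notin w(\mathcal G)$, the set $\mathcal G\cup\{p\}$ contradicts the maximality of $\mathcal G$. ∎

Combining the two lemmas gives the main result of this section.

**Theorem 3.4 (Nonexpansive transversals).** *Let $\mathcal X$ be a compact convex set that meets $\mathcal L(\Delta,d)$ for all $\|\Delta\|\le1$ and $d\in\mathcal D$. Then $\mathcal X$ contains a compact nonexpansive set $\mathcal G$ with the same property. In fact, $\mathcal G$ contains a point $(\xi,\sigma(\xi))$ for every continuous $\sigma:\mathbb R^m\to\mathbb R^n$ that satisfies $\rho(\sigma(\xi))\le\|\xi\|$ for all $\xi$.*

**Proof.** Fix $\eta>0$. Let $\mathcal G_0$ be given by Lemma 3.2, and let $\Omega$ be the bounded component containing $\mathcal D$. Then $\partial\Omega\subseteq w(\mathcal G_0)$, and Lemma 3.3 gives a nonexpansive set $\mathcal G_\eta\subseteq\mathcal X_\eta$. Extend it to the graph of a 1-Lipschitz map $h:\mathbb R^n\to\mathbb R^m$. After composing with the projection onto a large ball, we may assume that $h$ is bounded.

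Given $\sigma$, Brouwer's fixed point theorem yields $\xi$ and $w$ with $\xi=h(w)$ and $w=\sigma(\xi)$. In particular, $\rho(w)\le\|h(w)\|$. Suppose $w\notin\Omega$. Then the segment from $\pi(w)$ to $w$ contains a point $w'\in\partial\Omega$. Since $(h(w'),w')\in\mathcal G_0$ and $\chi>0$ on $\mathcal G_0$,

$$
\|h(w)\|\le\|h(w')\|+\|w-w'\|<\rho(w')+\|w-w'\|=\rho(w),
$$

a contradiction. Thus $w\in\Omega\subseteq w(\mathcal G_\eta)$, and $(\xi,\sigma(\xi))\in\mathcal G_\eta$.

Finally, along some sequence $\eta\to0$ the sets $\mathcal G_\eta$ converge in the Hausdorff metric to a compact set $\mathcal G\subseteq\mathcal X$. This set is nonexpansive, and it meets the graph of each $\sigma$ because that graph is closed. ∎

## 4 Minimax regulation

### 4.1 Realizing a set of steady states

Let $\bar Q>0$ be such that (2) holds on $\Sigma(\bar Q)$. Define the injective linear map $\Lambda(x,u):=(\xi(x,u),w(x,u))$ by

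$$
\xi(x,u):=R^{-1/2}\begin{bmatrix}x\\u\end{bmatrix},\qquad w(x,u):=\bar Q^{-1/2}(x-A_0x-B_0u).
$$

The elements of $\Sigma(\bar Q)$ are exactly the matrices $[A\ B]=[A_0\ B_0]+\bar Q^{1/2}\Delta R^{-1/2}$ with $\|\Delta\|\le1$, and

$$
x=Ax+Bu+d\iff\Lambda(x,u)\in\mathcal L(\Delta,\bar Q^{-1/2}d). \tag{6}
$$

Throughout, we write $u=Kx+v$, so that $u\in\mathcal U$ if and only if $v\in\mathcal U$. Let $e\in\mathbb R^n$ stand for the change of the state in one step, and consider the quadratic form

$$
\Psi(x,v,e):=\|x\|_P^2-\|x+e\|_P^2+\|w(x,u)+\bar Q^{-1/2}e\|^2-\|\xi(x,u)\|^2 .
$$

**Lemma 4.1 (Factorization).** *After multiplying $P$ by a positive scalar, there are matrices $F_1,F_2,F_3,J$ and $H>0$, $T>0$, with $F_1$ invertible, such that*

$$
\Psi(x,v,e)=\|F_1x+F_2v+F_3e\|^2-\|v\|_H^2+2v^\top Je+\|e\|_T^2 . \tag{7}
$$

*In particular,*

$$
q(\Lambda(x,u))=\|F_1x+F_2v\|^2-\|v\|_H^2 . \tag{8}
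$$

**Proof.** Take $v=0$ and put $\omega=w+\bar Q^{-1/2}e$, so that $x+e=(A_0+B_0K)x+\bar Q^{1/2}\omega$. Suppose $(x,e)\ne0$ and $\|\omega\|\le\|\xi\|$. Then $x\ne0$ and $\omega=\Delta\xi$ for some $\|\Delta\|\le1$, so $\|x+e\|_P<\|x\|_P$ by (2). By the S-lemma,

$$
\|x\|_P^2-\|x+e\|_P^2+\tau\big(\|\omega\|^2-\|\xi\|^2\big)
$$

is positive definite in $(x,e)$ for some $\tau\ge0$. Taking $x=0$ shows that $\tau>0$. After replacing $P$ by $P/\tau$, the form $\Psi(x,0,e)$ is positive definite.

Completing the square in $x$ now gives (7), with $F_1$ invertible, $T>0$ and $H$ symmetric. Setting $e=0$ gives (8). Finally, let $v\ne0$. Since $A_0+B_0K$ is stable, there is $x$ with $w(x,Kx+v)=0$. The left-hand side of (8) is then negative, so $v^\top Hv>0$. ∎

We use these matrices in a controller of order $n+r$:

$$
\begin{aligned}
u_k&=Kx_k+v_k,\\
v_{k+1}&=(1-\alpha)v_k+\alpha\,h(\zeta_k+F_3x_k),\\
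\zeta_{k+1}&=(F_1-F_3)x_k+F_2v_k .
\end{aligned}\tag{9}
$$

Here $\alpha\in(0,1)$, $v_0\in\mathcal U$ and $h:\mathbb R^n\to\mathcal U$, so that $u_k\in\mathcal U$ at all times.

**Lemma 4.2 (Realization).** *Suppose in addition that $\bar Q>Q$. Let $\Gamma\subseteq\mathbb R^n\times\mathcal U$ be a nonempty set such that $\Lambda(\Gamma)$ is nonexpansive. Then there are $h$ and $\alpha$ for which (9) is uniformly contracting and has every point of $\Gamma$ as a steady state. The gain $\alpha$, the norm and the contraction rate do not depend on $\Gamma$.*

**Proof.** By (8), the assignment $F_1x+F_2v\mapsto v$ for $(x,Kx+v)\in\Gamma$ is a well-defined 1-Lipschitz map into $(\mathbb R^r,\|\cdot\|_H)$. Extend it by Kirszbraun's theorem, and compose with the projection onto $\mathcal U$ in the norm $\|\cdot\|_H$. The resulting map $h$ is 1-Lipschitz and agrees with the assignment. Each point of $\Gamma$ is then a steady state, with $\zeta=(F_1-F_3)x+F_2v$.

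To prove contraction, fix $f\in\mathcal F$ and $d$, and use the coordinates $(x,v,z)$ with $z:=\zeta+F_3x$. From here on, these symbols denote differences between two closed-loop states, and the superscript $+$ denotes the difference after one step. We have $x^+=Ax+Bu$ for some $(A,B)\in\Sigma$. With $e=x^+-x$,

$$
z^+=F_1x+F_2v+F_3e,\qquad \|v^+\|_H^2\le(1-\alpha)\|v\|_H^2+\alpha\|z\|^2 . \tag{10}
$$

Since $Q<\bar Q$, the matrices $\Delta$ that correspond to $\Sigma$ have norm at most some $\beta<1$. Also, $w+\bar Q^{-1/2}e=\Delta\xi$. Writing $\varrho:=\|(x,v)\|$, we obtain from the definition of $\Psi$ a constant $c>0$ such that

$$
\|x^+\|_P^2-\|x\|_P^2\le-\Psi(x,v,e)-c\varrho^2 . \tag{11}
$$

Consider the quadratic form

$$
V:=\|x\|_P^2+2v^\top Jx+\alpha^{-1}\|v\|_H^2+(1+\alpha)\|z\|^2,
$$

which is positive definite for small $\alpha$. Its second term changes by $2v^\top Je+2(v^+-v)^\top Jx^+$. Adding (11) and using (7) and (10), the terms $\|z^+\|^2$, $\|v\|_H^2$ and $2v^\top Je$ cancel, leaving

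$$
V^+-V\le-c\varrho^2-\|e\|_T^2-\alpha\|z\|^2+\alpha\|z^+\|^2+2(v^+-v)^\top Jx^+ .
$$

Both $\|x^+\|$ and $\|z^+\|$ are bounded by a constant times $\varrho$, and $\|v^+-v\|_H\le\alpha(\|v\|_H+\|z\|)$. The last two terms are therefore at most $C\alpha\varrho(\varrho+\|z\|)$, where $C$ does not depend on $\alpha$, $h$, $f$ or $d$. For small $\alpha$, it follows that

$$
V^+-V\le-\tfrac c2\varrho^2-\tfrac\alpha2\|z\|^2\le-(1-\lambda^2)V
$$

for some $\lambda<1$. ∎

### 4.2 Informativity for regulation

We can now state and prove the main result.

**Theorem 4.3 (Regulation into convex sets).** *Let Assumptions 1 and 2 hold, and let $\mathcal T\subseteq\mathbb R^n\times\mathbb R^r$ be open and convex. The following are equivalent:*

*(i) $\mathcal E(A,B,d)$ meets $\mathcal T$ for every $(A,B)\in\Sigma$ and $d\in\mathcal D$;*

*(ii) there is a uniformly contracting controller under which $(x_k,u_k)$ converges to a point of $\mathcal T$, for every $f\in\mathcal F$ and $d\in\mathcal D$.*

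*The controller can be taken of the form (9), for any gain $K$ that satisfies Assumption 2.*

**Proof.** Statement (ii) implies (i), since the limit is an equilibrium.

Assume (i). For each $(A,B,d)\in\Sigma\times\mathcal D$, choose $(x,u)\in\mathcal E(A,B,d)\cap\mathcal T$ and let $v=u-Kx$. For $(A',B',d')$ in a sufficiently small closed ball around $(A,B,d)$, the formulas

$$
x'=(I-A'-B'K)^{-1}(B'v+d'),\qquad u'=Kx'+v
$$

define a point of $\mathcal E(A',B',d')\cap\mathcal T$ that depends continuously on $(A',B',d')$. The interiors of finitely many of these balls cover $\Sigma\times\mathcal D$. Let $\mathcal C$ be the convex hull of all the points $(x',u')$ obtained from these finitely many balls. It is a compact subset of $\mathcal T\cap(\mathbb R^n\times\mathcal U)$.

The compact sets $\Sigma(Q+\eta I)$ decrease to $\Sigma$ as $\eta\downarrow0$. We can therefore choose $\bar Q=Q+\eta I$ with $\eta>0$ such that the balls cover $\Sigma(\bar Q)\times\mathcal D$ and (2) holds on $\Sigma(\bar Q)$. By (6), the set $\mathcal X=\Lambda(\mathcal C)$ satisfies the hypothesis of Theorem 3.4, with $\bar Q^{-1/2}\mathcal D$ in place of $\mathcal D$. Let $\mathcal G\subseteq\mathcal X$ be the resulting nonexpansive set. Apply Lemma 4.2 to $\Gamma:=\Lambda^{-1}(\mathcal G)\subseteq\mathcal C$.

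It remains to locate the closed-loop equilibria. Given $f\in\mathcal F$ and $d\in\mathcal D$, define the continuous map

$$
\sigma(\xi):=\bar Q^{-1/2}\big(f(R^{1/2}\xi)-[A_0\ B_0]R^{1/2}\xi+d\big).
$$

Since $f(0,0)=0$, for each $\xi$ there is $\|\Delta\|\le1$ with $\sigma(\xi)=\Delta\xi+\bar Q^{-1/2}d$. By Theorem 3.4, some $(x,u)\in\Gamma$ satisfies $w(x,u)=\sigma(\xi(x,u))$, which means that $x=f(x,u)+d$. This point is also a steady state of the controller, so it gives an equilibrium of the closed loop. By contraction, every trajectory converges to it. It lies in $\Gamma\subseteq\mathcal T$. ∎

**Corollary 4.4 (Minimax equality).** *For every convex cost $g$, the solution of Problem 1 is $\delta^\star$. No control strategy that keeps the trajectories of all consistent systems bounded has a worst-case value of $\limsup_kg(x_k,u_k)$ below $\delta^\star$.*

**Proof.** For $\delta>\delta^\star$, apply Theorem 4.3 to $\mathcal T=\{g<\delta\}$. The lower bound is Lemma 2.1. ∎

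**Remark 4.5 (Necessity of Assumption 2).** Let $\mathcal U=\mathbb R^r$, and suppose a uniformly contracting controller exists. Linearize it at a point of differentiability. The closed-loop matrices $\mathcal A$ for $(A,B)\in\Sigma$ satisfy $\mathcal AY\mathcal A^\top<Y$ for one $Y>0$. The upper left block of this inequality reads $[A\ B]Z[A\ B]^\top<Y_{11}$, where $Z\ge0$ does not depend on $(A,B)$ and $Z_{11}=Y_{11}$. For $K=Z_{21}Y_{11}^{-1}$ we have $Z\ge[I\ \ K^\top]^\top Y_{11}[I\ \ K^\top]$, so (2) holds with $P=Y_{11}^{-1}$. Thus, without input constraints, statement (ii) holds exactly when the data are informative for quadratic stabilization and (i) holds. •

**Remark 4.6 (Transients and drift).** Suppose $f_k\in\mathcal F$ and $d_k\in\mathcal D$ vary with time. Let $y_k$ be the closed-loop state and $y_k^\star$ the equilibrium for $(f_k,d_k)$. In the common norm,

$$
\|y_{k+1}-y_{k+1}^\star\|\le\lambda\|y_k-y_k^\star\|+\|y_{k+1}^\star-y_k^\star\| .
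$$

The guarantee therefore degrades in proportion to the drift, and similarly under additive noise. The rate $\lambda$ may approach one as $\delta\downarrow\delta^\star$. •

**Remark 4.7 (Computation).** Given finitely many systems in $\Sigma\times\mathcal D$, the proof of Theorem 4.3 shows that the constraints

$$
p_i\in\mathcal E(A_i,B_i,d_i)\cap\mathcal C,\qquad q(\Lambda(p_i-p_j))\ge0
$$

are feasible. Any solution can serve as $\Gamma$ in Lemma 4.2. The contraction rate does not depend on $\Gamma$, so if the systems form an $\epsilon$-net, the cost on $\Sigma\times\mathcal D$ is at most $\max_{\mathcal C}g+O(\epsilon)$.

This procedure is not efficient in high dimension, and even computing $\delta^\star$ is NP-hard. To see this, take $\Sigma=\{\|[A\ B]\|\le1/\sqrt2\}$, $\mathcal U=\{1\}$ and $\mathcal D=\{0\}$. The equilibrium states fill the unit ball. If $g=\|Ex\|_1$, where $E$ is the oriented vertex-edge incidence matrix of a graph, then $(\delta^\star)^2$ is four times the maximum cut. •

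## 5 Application to setpoint regulation

For the distance to a setpoint, both the value and the controller can be computed efficiently. In this section, $\mathcal D=\{0\}$, $\mathcal U=\mathbb R^r$ and $Q>0$. Define

$$
\Xi:=[I-A_0\ \ {-B_0}]^\top Q^{-1}[I-A_0\ \ {-B_0}]-R^{-1}.
$$

This is the matrix of the form $q\circ\Lambda$ for $\bar Q=Q$, so it is invertible by (8). It depends only on the data and the noise model.

**Theorem 5.1 (Explicit solution for setpoints).** *Let $g(p)=\|Cp-y\|$, where $p=(x,u)$. Then $\delta>\delta^\star$ if and only if there is $\tau>0$ such that*

$$
\begin{bmatrix}\delta I-\tau\,C\Xi^{-1}C^\top&y\\ y^\top&\delta\end{bmatrix}>0. \tag{12}
$$

*In that case, (9) achieves a cost below $\delta$ with an affine map $h$.*

**Proof.** Use the coordinates $a=H^{1/2}v$ and $b=F_1x+F_2v$, and write $Cp=C_1a+C_2b$. By (8), $C\Xi^{-1}C^\top=C_2C_2^\top-C_1C_1^\top$.

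Let $\delta>\delta^\star$, and let $z\ne0$ satisfy $z^\top C\Xi^{-1}C^\top z\ge0$. Then $\|C_1^\top z\|\le\|C_2^\top z\|$, so $(C_1+C_2S)^\top z=0$ for some matrix $S$ with $\|S\|\le1$. On the $r$-dimensional subspace $\{b=Sa\}$ we have $\|w\|\le\|\xi\|$. Hence $w=\Delta\xi$ on this subspace, for a single matrix $\Delta$ with $\|\Delta\|\le1$. By (6), the subspace is contained in $\mathcal E(A,B,0)$ for some $(A,B)\in\Sigma$. The two are equal, since $I-A-BK$ is invertible and so $\mathcal E(A,B,0)$ has dimension $r$.

The subspace therefore contains a point with $\|Cp-y\|<\delta$. As $z^\top Cp=0$, we get $|z^\top y|<\delta\|z\|$. The S-lemma gives $\delta^2I-yy^\top-\tau\delta\,C\Xi^{-1}C^\top>0$ for some $\tau\ge0$, which we may take positive. A Schur complement yields (12).

Conversely, suppose (12) holds. It continues to hold for some $\delta'<\delta$ and with $Q$ replaced by a slightly larger $\bar Q>Q$ for which (2) holds on $\Sigma(\bar Q)$. Use the coordinates $(a,b)$ for this $\bar Q$, and put $\mu=\delta'/\tau$. Then

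$$
yy^\top/\delta'^2+C_2C_2^\top/\mu\ \le\ I+C_1C_1^\top/\mu .
$$

It follows that, for all $t\in\mathbb R$ and all $b$,

$$
\begin{aligned}
\min_a\big(\|C_1a+C_2b-ty\|^2+\mu\|a\|^2\big)
&=(ty-C_2b)^\top\big(I+C_1C_1^\top/\mu\big)^{-1}(ty-C_2b)\\
&\le\delta'^2t^2+\mu\|b\|^2 .
\end{aligned}\tag{13}
$$

Define $h$ through the minimizer for $t=1$, that is,

$$
h(b):=H^{-1/2}(C_1^\top C_1+\mu I)^{-1}C_1^\top(y-C_2b).
$$

Inequality (13) with $t=0$ shows that $h$ is 1-Lipschitz into $(\mathbb R^r,\|\cdot\|_H)$. Lemma 4.2 applies with $\Gamma=\{v=h(b)\}$. At a closed-loop equilibrium we have $v=h(b)$, and also $\|b\|\le\|a\|$ by (6) and (8). Inequality (13) with $t=1$ then gives $g\le\delta'$. In particular, $\delta^\star<\delta$. ∎

We return to the design problem left open in [1]. There, every consistent cost function is $L$-Lipschitz, and the guarantee is $g(\bar x;\Theta)+L\varepsilon$, where all closed-loop equilibrium states lie within distance $\varepsilon$ of $\bar x$. Theorem 5.1 with $C=[I\ \ 0]$ and $y=\bar x$ gives the following.

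**Corollary 5.2 (Joint choice of feedback and setpoint).** *The infimum of this guarantee over all setpoints $\bar x$ and all stabilizing controllers equals*

$$
\inf_{\bar x,\ \varepsilon,\ \tau>0}\ g(\bar x;\Theta)+L\varepsilon
\quad\text{subject to}\quad
\begin{bmatrix}\varepsilon I-\tau\,(\Xi^{-1})_{11}&\bar x\\ \bar x^\top&\varepsilon\end{bmatrix}>0 .
$$

*It is approached by affine controllers (9) built on any gain $K$ that satisfies Assumption 2. The program is convex whenever $g(\cdot;\Theta)$ is.*

This does not solve the problem restricted to static gains, whose value can be strictly larger. For example, take $n=r=1$, $\Sigma=\{A^2+(B-1)^2\le\frac14\}$ and $\bar x=1$. Every system has an equilibrium with $x=1$, so $\varepsilon$ can be made arbitrarily small. These equilibria require different inputs, however. A static law would need an unbounded gain to approach all of them, while stability forces $|K|<1$.

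## 6 Examples

We show that three features of Corollary 4.4 cannot be removed. In the first two examples, $n=2$, $\mathcal U=\mathbb R$, $\mathcal D=\{0\}$ and $\Sigma=\{\|[A\ B]\|\le1/\sqrt2\}$. Assumption 2 holds with $K=0$ and $P=I$. The sets $\mathcal E(A,B,0)$ are exactly the lines $x=su$ with $s\in\mathbb R^2$ and $\|s\|\le1$.

**Example 1 (Affine controllers do not suffice).** Let $g$ be the distance to the compact convex set

$$
\{(x,u)\mid u>0,\ \ u+2x_1^2/u\le1\le3u-2x_2^2/u\}.
$$

On the line $x=su$, the constraints read $u(1+2s_1^2)\le1\le u(3-2s_2^2)$. They are solvable for all $\|s\|\le1$, so $\delta^\star=0$. For $s=\pm e_1$ and $s=\pm e_2$, the only solutions are the four affinely independent points $(\pm\frac13,0,\frac13)$ and $(0,\pm1,1)$.

A controller with sufficiently small worst-case cost thus has four affinely independent steady states. If it is affine, every point of $\mathbb R^3$ is then a steady state, which contradicts Lemma 2.2. The cost of contracting affine controllers of any order is therefore bounded away from zero. •

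**Example 2 (Convexity is needed).** Let $g$ be the distance to the surface $\{(su,u)\mid u=1+18\|s\|^2,\ \|s\|\le1\}$. Again $\delta^\star=0$. The lines with $s=0$ and $s=e_1/3$ meet the surface only at $(0,0,1)$ and $(1,0,3)$. The difference of any two points close to these satisfies $\|x\|<|u|$, so it is an equilibrium of a system in $\Sigma$. By Lemma 2.2, the cost of contracting controllers is bounded away from zero. •

**Example 3 (The equality fails for interval uncertainty).** Let $n=3$, $\mathcal U=\mathbb R^4$, $\mathcal D=[-2,2]^3$ and $g=\|x\|_\infty$. Replace $\Sigma$ by the convex set of pairs $(0,B_0+D)$ with $|D_{ij}|\le\frac34$, where

$$
B_0=[t_1\ t_2\ t_3\ t_4]=\begin{bmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix}.
$$

Condition (2) holds with $K=0$. Every sign vector in $\mathbb R^3$ equals some $\pm t_j$. For each $z\ne0$, some entry of $z^\top(B_0+D)$ therefore has modulus at least $\|z\|_1/4$. So every $B_0+D$ has full row rank, and $\delta^\star=0$.

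Suppose a controller makes all these closed loops contracting and has worst-case cost $\delta$. For $j=0,\dots,4$, let $(x^j,u^j)$ be the equilibrium for $D=0$ and $d=-(t_1+\dots+t_j)$. The columns of $B_0$ sum to zero, so the first and last equilibria coincide. Put $\bar x^j=x^j-x^{j-1}$ and $\bar u^j=u^j-u^{j-1}$. Then

$$
\bar x^j=B_0\bar u^j-t_j,\qquad \|\bar x^j\|_\infty\le2\delta,\qquad \textstyle\sum_j\bar u^j=0 .
$$

If $\|\bar u^j\|_1\ge\frac43$, then $D\bar u^j=-t_j$ for an admissible $D$, which contradicts Lemma 2.2. Using $B_0^\top t_j=4e_j-\mathbf 1$, we obtain

$$
\tfrac{16}3>\sum_j\|\bar u^j\|_1\ge\sum_j(2e_j-\mathbf 1)^\top\bar u^j=\tfrac12\sum_jt_j^\top(t_j+\bar x^j)\ge6-12\delta .
$$

Hence $\delta>\frac1{18}$, although $\delta^\star=0$. •

## 7 Conclusions

We have determined the best worst-case steady-state cost that noisy data can guarantee for a convex objective. It equals the optimal cost of the least favorable consistent system, and a single contracting controller of order $n+r$ approaches it. A new experiment can thus improve the guarantee only by ruling out systems that have no good equilibrium. The result depends on the quadratic form of the uncertainty, through the existence of nonexpansive transversals in convex sets.

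Open questions include output feedback, the tradeoff between the cost and the contraction rate, and efficient constructions for classes of costs beyond the distance to a setpoint. It is also unknown whether the minimax equality holds for an intersection of two quadratic matrix inequalities, as arises when two experiments are combined.
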